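\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}

\newcommand{\PS}{\textsc{PSpace}\xspace}
\newcommand{\ES}{\textsc{ExpSpace}\xspace}
\newcommand{\N}{\mathbb{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf A Space Dichotomy for Secret Protection in\\ Labeled Petri Nets with Restricted Transition Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The secret protection problem (SPP) is \ES-complete for labeled Petri nets, and the characterization of its tractable fragments was left open. We determine all fragments defined by transition types that are solvable in polynomial space. The type of a transition lists the nonzero entries of its column in the incidence matrix. For every set of allowed types, with self-loops either unrestricted or forbidden, SPP is either in \PS or \ES-complete. With self-loops there are exactly four maximal sets of types on the \PS side, and without them there are exactly five. The same dichotomy holds for coverability. In particular, coverability is \ES-complete for nets with self-loops in which every transition increases at most one place, although it is in \PS if every transition decreases at most one place. For nets with unit arc weights and no self-loops, we refine the classification of the Parikh variant of SPP to five levels: P, and completeness for NP, $\Sigma_2^P$, \PS, and \ES.
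\end{abstract}

\section{Introduction}
A service holding confidential data should release it only after enough security checks, and every check has a price. The \emph{secret protection problem} (SPP) asks for the cheapest set of events to equip with checks so that each execution collects the clearance required by the secrets it reaches.

Matsui and Cai~\cite{MatsuiC19} formulated the problem for finite automata, and Ma and Cai~\cite{MaC22} solved it in polynomial time for unique labels and unit clearances. With shared labels, the decision version is NP-complete if every occurrence of a protected event counts, and $\Sigma_2^P$-complete if each event counts once~\cite{MV}.

Haar, Masopust, and Ve\v{c}e\v{r}a~\cite{HMV} moved to labeled Petri nets, where tokens represent concurrent sessions. They proved that both variants are \ES-complete, even for unique labels or a single protectable event. Thus no polynomial-space algorithm exists, and these restrictions on the events do not help. They closed by asking for a characterization of the tractable fragments.

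In this paper, we answer the question for polynomial space and for all fragments given by the operations a model may use. We describe an operation by its \emph{type} $(u;v)$, where $u$ lists the amounts by which a transition decreases places and $v$ the amounts by which it increases places. For example, $(1;1,1)$ opens a second session and $(1,1;1)$ merges two sessions. Let $\Gamma$ be any set of types, and let numbers be written in binary. We prove that SPP and coverability for nets over $\Gamma$ are in \PS if
\begin{enumerate}
\item no type increases the total number of tokens,
\end{enumerate}
or if one of the following holds for all types that both consume and produce tokens:
\begin{enumerate}
\setcounter{enumi}{1}
\item the type has a single input;
\item each input weight is at least the total output weight;
\item each output weight is at least the total input weight.
\end{enumerate}
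For every other $\Gamma$, both problems are \ES-complete. If self-loops are forbidden, exactly one more case falls into \PS:
\begin{enumerate}
\setcounter{enumi}{4}
\item each type that consumes and produces has a single output.
\end{enumerate}
Since $\PS\ne\ES$, the boundary does not depend on any complexity assumption.

Several individual cases were known for coverability. Case~1 is the classical argument for conservative nets~\cite{JLL}. Mayr and Weihmann~\cite{MW,Wei} proved \PS-completeness for weighted nets with at most one input place per transition, and for those with at most one output place. Raskin, Weil-Kennedy, and Esparza~\cite{RWE} proved it for branching immediate observation nets, whose transitions consume one token and may observe another. Case~2 contains the first and the third class, and our proof of case~5 is a reduction to~\cite{MW}. To our knowledge, cases~3 and~4, case~2 with both weights and self-loops, and the completeness of the list are new. Classifications in the style of Schaefer~\cite{Sch} exist for affine extensions of vector addition systems~\cite{BR}, where ordinary additive updates are always allowed. Reachability has also been studied for reaction networks with particular rule sizes~\cite{Ala}.

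The main work is in the two lower bounds. Without self-loops, every available transition may gain or lose tokens, whereas a simulation must preserve its control token exactly. We show that forks and joins together realize every rational exchange rate exactly. With self-loops, forks may be missing altogether, so that a step of the control cannot also increment a counter. We show that decrements and weak multiplication by a fixed rational greater than one already give \ES-hardness.

\section{Preliminaries}
We write $\N$ for the nonnegative integers. All numbers in an instance are encoded in binary, and hardness refers to polynomial-time many-one reductions. We use Savitch's theorem, and the closure of \PS and \ES under complement, without further mention.

\subsection{Labeled Petri nets}
A \emph{Petri net} $(P,T,\mathcal F)$ has $m=|P|$ places, a finite set $T$ of transitions, and arc weights $\mathcal F(p,t),\mathcal F(t,p)\in\N$. The \emph{effect} of $t$ is $\Delta_t(p)=\mathcal F(t,p)-\mathcal F(p,t)$. A marking $M\in\N^P$ enables $t$ if $M(p)\ge\mathcal F(p,t)$ for all $p$, and firing $t$ yields $M+\Delta_t$. A \emph{run} is a sequence of transitions that can be fired in turn. A \emph{labeled} net also has a map $\lambda\colon T\to\Sigma$ to a set of events.

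A \emph{self-loop} is a pair $p,t$ with both $\mathcal F(p,t)$ and $\mathcal F(t,p)$ positive. A net without self-loops is \emph{pure}. \emph{Coverability} asks whether some run leads from a given $M_0$ to a marking $M\ge M_f$, for a given $M_f$. It is in \ES~\cite{Rac}. It is \ES-hard even if numbers are unary and the goal is to mark one initially empty place~\cite{Lip,Esp98}.

\subsection{Transition types}
A transition $t$ \emph{decreases} $p$ if $\Delta_t(p)<0$, and \emph{increases} $p$ if $\Delta_t(p)>0$. Its \emph{type} is the pair $(u;v)$ of multisets, where $u$ collects the values $-\Delta_t(p)$ over the decreased places and $v$ the values $\Delta_t(p)$ over the increased places. The sum of $u$ is denoted by $\|u\|$. A type is \emph{proper} if $u$ and $v$ are both nonempty.

For a set $\Gamma$ of types, a \emph{$\Gamma$-net} is a net all of whose transitions have types in $\Gamma$. It may have arbitrary self-loops unless we call it pure. The set $\Gamma$ may be infinite; being a $\Gamma$-net is a promise on the input.

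\begin{definition}\label{def:classes}
A set $\Gamma$ of types is
\begin{itemize}
\item \emph{nonincreasing} if $\|v\|\le\|u\|$ for all $(u;v)\in\Gamma$;
\item \emph{join-free} if $u$ has one entry for all proper $(u;v)\in\Gamma$;
\item \emph{contracting} if $\|v\|\le\min u$ for all proper $(u;v)\in\Gamma$;
\item \emph{expanding} if $\|u\|\le\min v$ for all proper $(u;v)\in\Gamma$;
\item \emph{fork-free} if $v$ has one entry for all proper $(u;v)\in\Gamma$.
\end{itemize}
\end{definition}

No condition implies another. In the order above, each of the sets $\{(1,1;1,1)\}$, $\{(2;1,2)\}$, $\{(2,2;1,1),(\emptyset;1)\}$, $\{(1,1;2,2)\}$, and $\{(1,1;1),(1;2)\}$ satisfies only the corresponding condition.

\section{Secret Protection Problem}
We follow~\cite{HMV}. An instance consists of a labeled net, an initial marking $M_0$, and a requirement $\ell\colon P\to\N$ that vanishes on initially marked places. Each event $a$ in a set $\Sigma_p\subseteq\Sigma$ of protectable events has a clearance $\gamma(a)\in\N$, a rational cost $c(a)\ge0$, and a counting function $\chi_a$. For a \emph{Parikh} event, $\chi_a(w)$ is the number of occurrences of $a$ in $w$. For an \emph{indicator} event, it is the minimum of that number and one. Both kinds may occur in one instance.

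A \emph{policy} $\mathcal P\subseteq\Sigma_p$ is \emph{valid} if every run $\sigma$ from $M_0$ that ends with a token in a place $p$ satisfies
\[
\sum_{a\in\mathcal P}\gamma(a)\,\chi_a(\lambda(\sigma))\ge\ell(p).
\]

\begin{definition}[Budget-constrained SPP (BC-SPP)]
Given an instance and a budget $B$, decide whether some valid policy $\mathcal P$ has $\sum_{a\in\mathcal P}c(a)\le B$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be any set of types.
\begin{enumerate}
\item If $\Gamma$ is nonincreasing, join-free, contracting, or expanding, then BC-SPP and coverability for $\Gamma$-nets are in \PS. Otherwise, both are \ES-complete.
\item If $\Gamma$ satisfies one of these four conditions or is fork-free, then BC-SPP and coverability for pure $\Gamma$-nets are in \PS. Otherwise, both are \ES-complete.
\end{enumerate}
In the \PS cases, a cheapest valid policy, if there is one, can be computed in polynomial space. The lower bounds hold for Parikh and for indicator events, with unique labels, unit costs and clearances, and a single secret place of requirement one.
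\end{theorem}

For the upper bounds we use \emph{weighted coverability}: given a net, markings $M_0$ and $M_f$, weights $g\colon T\to\N$, and $L\in\N$, decide whether some run from $M_0$ of total weight at most $L$ covers $M_f$. A transition of weight zero is \emph{free}.

\begin{lemma}\label{lem:policy}
If weighted coverability for (pure) $\Gamma$-nets is in \PS, then a cheapest valid policy for (pure) $\Gamma$-nets can be computed in polynomial space.
\end{lemma}
\begin{proof}
Fix a policy $\mathcal P$. Consider a place $p$ and a set $A$ of indicator events of $\mathcal P$ such that
\[
L=\ell(p)-1-\sum_{a\in A}\gamma(a)\ge0.
\]
Delete the transitions labeled by the other indicator events of $\mathcal P$. Give weight $\gamma(a)$ to transitions labeled by a Parikh event $a\in\mathcal P$, and weight zero to the rest. A run of weight at most $L$ that marks $p$ violates validity. Conversely, every violating run is of this form, with $A$ the set of protected indicator events that it contains. All triples $(\mathcal P,p,A)$ can be enumerated in polynomial space.
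\end{proof}

The same enumeration gives membership in \ES for all nets, as first shown in~\cite{HMV}: keep $L$ in an extra place and test coverability.

\section{Polynomial-Space Fragments}\label{sec:upper}
Fix an instance of weighted coverability. Let $W\ge1$ bound every entry of $M_f$ and the sum of the arc weights of every transition. Note that a run of weight at most $L$ contains at most $L$ firings that are not free.

\begin{lemma}\label{lem:contract}
If $\Gamma$ is nonincreasing or contracting, then weighted coverability for $\Gamma$-nets is in \PS.
\end{lemma}
\begin{proof}
In the nonincreasing case, guess a run step by step. Its markings have at most as many tokens as $M_0$.

In the contracting case, guess a run on markings over $\N\cup\{\omega\}$, with $\omega$ treated as in~\cite{KM}. Call a firing \emph{accelerated} if its transition is free and all places it decreases hold $\omega$. Such a firing sets all places it increases to $\omega$. Other firings act as usual. Every real run is dominated by its abstract counterpart, so no solution is lost.

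For soundness, we claim that if an abstract run reaches $\mu$, then for each $K\ge1$ a real run of the same weight reaches a marking that agrees with the finite entries of $\mu$ and has at least $K$ tokens elsewhere. This follows by induction on the run. For a firing that is not accelerated, apply the hypothesis with $K+W$. For an accelerated one, apply it with $K+KW+W$ and fire the transition $K$ times, which is possible because it decreases no finite entry.

A free firing that is not accelerated removes at least $\min u$ tokens from a finite entry and adds at most $\|v\|\le\min u$ tokens. Hence no free firing raises the sum of the finite entries. This sum stays below $1+LW+\sum_pM_0(p)$, so polynomial space suffices.
\end{proof}

The next proof uses Rackoff's induction on the number of places~\cite{Rac}. We bound the number of tokens taken from ignored places, rather than the length of a run. For the two classes in question, this makes the recurrence linear.

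\begin{lemma}\label{lem:expand}
If $\Gamma$ is join-free or expanding, then weighted coverability for $\Gamma$-nets is in \PS.
\end{lemma}
\begin{proof}
Let $S\subseteq P$ and $b\le L$. An \emph{$S$-solution} from $(M,b)$ is a sequence of weight at most $b$ that is a run from $M$ covering $M_f$ once the places outside $S$ are deleted. Its \emph{$S$-debt} is the sum of $\max(0,-\Delta_t(p))$ over all its firings $t$ and all $p\notin S$. Put
\[
h_0=0,\qquad h_k=(m+W+1)(h_{k-1}+W)+LW.
\]
We claim that if an $S$-solution from $(M,b)$ exists, then one exists with $S$-debt at most $h_{|S|}$.

For $S=\emptyset$, take the empty sequence. Let $|S|=k>0$ and $H=h_{k-1}+W$. The induction hypothesis has the following consequence.

$(*)$ If $p\in S$, $M'(p)\ge H$, and an $(S\setminus\{p\})$-solution from $(M',b')$ exists, then an $S$-solution from $(M',b')$ exists with $S$-debt at most $h_{k-1}$.

Indeed, an $(S\setminus\{p\})$-solution of debt at most $h_{k-1}$ always leaves at least $W$ tokens in $p$.

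Now let $\sigma$ be an $S$-solution from $(M,b)$. Deleting a firing that increases no place of $S$ leaves an $S$-solution, so assume that there is no such firing.

\textbf{Join-free case.} If no free firing decreases a place outside $S$, the debt is at most $LW$. Otherwise, write $\sigma=\sigma_1t\sigma_2$, where $t$ is the first such firing. The type of $t$ is proper, so $t$ decreases no place of $S$. Hence $\sigma_1t^H\sigma_2$ is an $S$-solution, and some place of $S$ holds at least $H$ tokens after $\sigma_1t^H$. Replace $\sigma_2$ using $(*)$. The debt becomes at most $LW+HW+h_{k-1}\le h_k$.

\textbf{Expanding case.} Each firing raises the total number of tokens in $S$ by at least its own debt. This is clear if $u$ is empty. Otherwise it adds at least $\min v\ge\|u\|$ tokens to $S$, while $\|u\|$ is its debt plus the number of tokens it removes from $S$. Let $\sigma_1$ be the shortest prefix after which a place of $S$ holds at least $H$ tokens, or $\sigma_1=\sigma$ if there is none. If $\sigma_1$ is nonempty, then $S$ holds at most $kH+W$ tokens after it. Thus the debt of $\sigma_1$ is at most $kH+W$. Replacing the remaining suffix, if any, using $(*)$ gives debt at most $kH+W+h_{k-1}\le h_k$. This proves the claim.

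The algorithm starts with $S=P$ and guesses firings, storing only the marking on $S$ and the remaining weight. Whenever a place of $S$ holds at least $h_m+W$ tokens, it is removed from $S$. The algorithm accepts when $M_f$ is covered on $S$. It can follow any real solution. Conversely, applying $(*)$ to the removals in reverse order turns an accepting computation into a $P$-solution. Finally, $h_m$ has polynomially many bits.
\end{proof}

For the fifth class, we use the theorem of Mayr and Weihmann~\cite{MW}: reachability is in \PS for nets, encoded in binary, in which each transition has at most one input place, with arbitrary arc weights.

\begin{lemma}\label{lem:forkfree}
If $\Gamma$ is fork-free, then weighted coverability for pure $\Gamma$-nets is in \PS.
\end{lemma}
\begin{proof}
Delete the transitions that increase no place. By purity, a transition that decreases no place has no input arcs, and its firings can be moved to the front of any run. If it is not free, guess its number of firings, update $M_0$ and $L$, and delete it. If it is free, replace it by one free transition of type $(\emptyset;1)$ for each of its output places. This preserves the answer.

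Add a place with $L$ tokens from which each $t$ takes $g(t)$ tokens, and add for every place a transition that removes one token from it. The question is now whether $M_f$, with the new place empty, is reachable. Every transition has at most one output place. Reversing all arcs and exchanging the two markings gives an instance to which~\cite{MW} applies.
\end{proof}

\section{Hardness for Pure Nets}\label{sec:pure}
A \emph{subtype} of $\Gamma$ is a type obtained from a member of $\Gamma$ by deleting entries, possibly none. Let \textsc{Mark} be the problem of deciding whether a given initially empty place can become marked.

\begin{lemma}\label{lem:supply}
Suppose that $\Gamma$ is not nonincreasing, and let $\Gamma'$ be a finite set of subtypes of $\Gamma$. Then \textsc{Mark} for $\Gamma'$-nets reduces to \textsc{Mark} for $\Gamma$-nets, preserving purity.
\end{lemma}
\begin{proof}
Choose $(u;v)\in\Gamma$ with $\|v\|>\|u\|$, and choose for each member of $\Gamma'$ a member of $\Gamma$ containing it. Let $d$ bound the number of entries of the chosen types. Add places $s_i,s'_i$ for $i\in\mathbb Z/d\mathbb Z$, each with $\|u\|$ tokens. For every $i$, add a transition that takes the $j$th entry of $u$ from $s_{i+j}$ and puts the $j$th entry of $v$ on $s'_{i+j}$, for all $j$. Add a second family with $s$ and $s'$ exchanged. Firing the first family and then the second adds $\|v\|-\|u\|$ tokens to every new place, and this can be repeated.

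Complete each original transition to its chosen type by taking the missing inputs from distinct places $s_i$ and sending the missing outputs to distinct places $s'_i$. Every new run projects to an original run. Every original run is possible once the new places have been filled sufficiently.
\end{proof}

\subsection{Exchange rates}
A \emph{circuit} is a pure acyclic net whose transitions have proper subtypes of $\Gamma$. It has input places without incoming arcs and output places without outgoing arcs. For a circuit with one input and one output, let $f(x)$ be the largest number of tokens that can be put on the output, starting with $x$ tokens on the input and none elsewhere. The function $f$ is monotone.

\begin{definition}
Let $\rho>0$ be rational and $K\ge1$ an integer. Such a circuit is a \emph{$\rho$-wire with grain $K$} if
\begin{enumerate}
\item $f(x)\le\rho x$ for all $x$, with equality only if $K$ divides $x$;
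\item some run turns $K$ tokens on the input into $\rho K$ tokens on the output and leaves no other token.
\end{enumerate}
Let $R$ be the set of all $\rho$ for which a $\rho$-wire exists.
\end{definition}

\begin{lemma}\label{lem:closure}
Let $k\ge1$ and $\rho_1,\dots,\rho_k\in R$.
\begin{enumerate}
\item If $(a;b)$ is a subtype, then $b/a\in R$.
\item The set $R$ is closed under products.
\item If $(a;v_1,\dots,v_k)$ is a subtype, then $\frac1a\sum_iv_i\rho_i\in R$.
\item If $(u_1,\dots,u_k;b)$ is a subtype, then $b\big/\sum_i(u_i/\rho_i)\in R$.
\end{enumerate}
In particular, if $\Gamma$ is neither contracting nor expanding, then $R$ contains arbitrarily large and arbitrarily small numbers.
\end{lemma}
\begin{proof}
Item~1 is a single transition. For the others, take $\rho_i$-wires with functions $f_i$ and grains $K_i$. For item~2, connect two wires in series. Equality holds exactly if $K_1\mid x$ and $K_2\mid\rho_1x$.

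For item~3, follow the transition by the $k$ wires and merge their outputs. Then $f(x)=\sum_if_i(v_i\lfloor x/a\rfloor)$. Equality holds exactly if $a\mid x$ and $K_i\mid v_ix/a$ for all $i$.

For item~4, merge the inputs of the wires and let their outputs feed the transition. To fire it $n$ times, wire $i$ must take at least $nu_i/\rho_i$ tokens. Hence $n\le x/\sum_i(u_i/\rho_i)$. Equality is attained exactly if this bound is an integer $n$ and $K_i\mid nu_i/\rho_i$ for all $i$.

In each case, equality amounts to finitely many conditions $rx\in\mathbb Z$ with positive rational constants $r$. Their integer solutions are the multiples of some $K$. When they hold, running each wire as in the definition leaves no token behind.

Suppose that $\Gamma$ is neither contracting nor expanding. Then it has a proper type, so $R\ne\emptyset$. For a proper type with $\|v\|>\min u$, item~3 with equal rates shows that $R$ is closed under multiplication by $\|v\|/\min u>1$. For a proper type with $\|u\|>\min v$, item~4 gives closure under multiplication by $\min v/\|u\|<1$.
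\end{proof}

Products alone need not yield the rate one, as the rates $2$ and $1/3$ show. Forks and joins together remove every arithmetic obstruction of this kind.

\begin{lemma}\label{lem:rates}
If $\Gamma$ is not contracting, not expanding, not join-free, and not fork-free, then $R$ contains every positive rational.
\end{lemma}
\begin{proof}
Choose subtypes $(a;v_1,v_2)$ and $(u_1,u_2;b)$. The numbers $\xi=v_1v_2/a^2$ and $\eta=b^2/(u_1u_2)$ belong to $R$. Let $\rho,\rho'\in R$. Item~3 of Lemma~\ref{lem:closure}, applied to the rates $\rho v_2/a$ and $\rho'v_1/a$, gives $\xi(\rho+\rho')\in R$. Item~4, applied to $\rho b/u_2$ and $\rho'b/u_1$, gives $\eta/(1/\rho+1/\rho')\in R$. By induction on $k$, for $1\le s\le2^k$ and $\rho_1,\dots,\rho_s\in R$,
\begin{equation}\label{eq:sums}
\xi^k\sum_{i=1}^s\rho_i\in R
\quad\text{and}\quad
\eta^k\Big/\sum_{i=1}^s\frac1{\rho_i}\in R.
\end{equation}
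In the induction step, split the terms into two halves, or multiply by $\xi$ or $\eta$ if $s=1$.

We next use expansion in a rational base (cf.~\cite{AFS}). For a fixed rational $\theta=p/q>1$, every integer $n\ge1$ is a sum of $O(1+\log n)$ powers $\theta^i$ with $i\ge0$. Indeed, write $n=n_0+pn'$ with $0\le n_0<p$. Then $n=n_0+\theta\cdot qn'$, and we continue with the integer $qn'\le n/\theta$.

Fix $\tau,\nu\in R$ with $\nu<1<\tau$, and let $r>0$ be rational. For each $k\ge1$, write
\[
\frac{r}{(\xi\eta)^k\tau\nu}=\frac{n_1}{n_2}
\]
in lowest terms. Both $n_1$ and $n_2$ have $O(k)$ bits. Thus $\tau n_1$ is a sum of $O(k)$ positive powers of $\tau$, and $n_2/\nu$ is a sum of $O(k)$ reciprocals of positive powers of $\nu$. For large $k$, both sums have at most $2^k$ terms. By~\eqref{eq:sums}, $\xi^k\tau n_1$ and $\eta^k\nu/n_2$ belong to $R$. Their product is $r$.
\end{proof}

\subsection{Simulation of arbitrary nets}
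We use the following standard \emph{splitting}. Replace a transition by a chain that collects its input tokens one at a time, followed by a chain that releases its output tokens one at a time. Beforehand, delete transitions without outputs, and give those without inputs a self-loop on a fresh marked place. The result is pure and uses only the types $(1;1)$, $(1,1;1)$, and $(1;1,1)$. A partly executed chain merely withholds tokens, so \textsc{Mark} is preserved. For unary weights the construction is polynomial. Hence \textsc{Mark} is \ES-hard for pure nets of these three types.

\begin{theorem}\label{thm:pure}
If $\Gamma$ satisfies none of the five conditions of Definition~\ref{def:classes}, then \textsc{Mark} for pure $\Gamma$-nets is \ES-hard.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rates}, wires of all positive rational rates are available. We build three fixed circuits.

The \emph{fork} is a transition of subtype $(a;v_1,v_2)$ followed by wires of rates $a/v_1$ and $a/v_2$. From $x$ tokens, it delivers at most $x$ to each output. The \emph{join} consists of wires of rates $u_1/b$ and $u_2/b$ followed by a transition of subtype $(u_1,u_2;b)$. From $x_1$ and $x_2$ tokens, it delivers at most $\min(x_1,x_2)$. There is a $G\ge1$ such that both circuits attain these bounds when every input holds the same multiple of $G$.

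A $(1/G)$-wire followed by a $G$-wire is a $1$-wire whose grain $K$ is a multiple of $G$. Its function fixes the multiples of $K$, strictly decreases all other numbers, and is monotone. Therefore $K$ copies in series compute $K\lfloor x/K\rfloor$. Call this circuit the \emph{rounder}.

Let $\mathcal N$ be a pure net of the three types above. Multiply its initial marking $M_0$ by $K$, and replace each transition $t$ by a circuit $C_t$ with fresh inner places. For the type $(1;1)$, this is the rounder. For the other two types, it is the fork or the join with a rounder in front of each input. The new net simulates every run of $\mathcal N$, with $K$ tokens for each token.

Conversely, consider a run of the new net. At any moment, let $n_t$ be the minimum of $\lfloor x/K\rfloor$ over the input places of $t$, where $x$ is the number of tokens that $C_t$ has taken from that place. The firings of $C_t$ would also be possible if all those tokens had been present from the start. Hence $C_t$ has delivered at most $Kn_t$ tokens to each output.

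We claim that $M=M_0+\sum_tn_t\Delta_t$ is always reachable in $\mathcal N$, by a run in which each $t$ fires $n_t$ times. A single firing changes at most one $n_t$, say by $j>0$. Let $p$ be an input place of $t$. The tokens taken from $p$ up to and including this firing were present initially or delivered earlier. With the values before the firing, this gives
\[
Kj+K\sum_{t':\,\Delta_{t'}(p)<0}n_{t'}\le KM_0(p)+K\sum_{t':\,\Delta_{t'}(p)>0}n_{t'}.
\]
Thus $M(p)\ge j$, and $t$ can fire $j$ times in $\mathcal N$. This proves the claim.

If the target place receives a token in the new net, then $n_t>0$ for some $t$ with that output, so it can also be marked in $\mathcal N$. The circuits use finitely many subtypes, and Lemma~\ref{lem:supply} completes the reduction.
\end{proof}

\section{Hardness with Self-Loops}\label{sec:loops}
It remains to treat fork-free sets of types when self-loops are allowed. We first prove hardness for programs without an increment instruction and then express these programs as nets.

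\subsection{Scaling programs}
Fix integers $b>a\ge1$ and $\kappa\ge1$, and put $s=a^2$. A \emph{scaling program} has counters over $\N$ with given initial values, and a finite control graph with distinct initial and final states. Every edge joins two distinct states and carries one of the following instructions:
\begin{itemize}
\item $\mathsf{skip}$;
\item $\mathsf{dec}(x)$, which subtracts $\kappa$ from $x$ and blocks if $x<\kappa$;
\item $\mathsf{test}(x)$, which blocks if $x<\kappa s$.
\end{itemize}
A state may also carry a \emph{window} $x\Rightarrow y$ for two distinct counters. While in that state, the program may any number of times subtract $a$ from $x$, provided that $x\ge a$, and add $b$ to $y$.

Alternating windows perform weak multiplication, as in the example of Hopcroft and Pansiot~\cite{HP}. We also borrow complementary counters and repeated squaring from Lipton~\cite{Lip}. His construction updates a counter and its complement together, which is impossible here. Instead, we store a number by overproducing tokens and discarding the excess, and we retrieve it destructively.

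\begin{theorem}\label{thm:scaling}
For all fixed $b>a\ge1$ and $\kappa\ge1$, it is \ES-hard to decide whether a scaling program can reach its final state.
\end{theorem}
\begin{proof}
In Steps 1 and 2, procedures may use reliable local integer variables. Step~3 implements those variables.

\textbf{Step 1: cells.} A \emph{cell} is a pair $(x,y)$ of counters, initially $(\kappa s,0)$. Its \emph{content} is $x+y$. For $n^*\ge s$, the procedure $\mathsf{Set}(n^*)$ starts with $n:=s$. While $n<n^*$, it performs the following, first for $(z,z')=(x,y)$ and then for $(z,z')=(y,x)$:
\begin{enumerate}
\item execute $\mathsf{dec}(z)$ exactly $n\bmod a$ times, and put $n:=a\lfloor n/a\rfloor$;
\item pass through a state with the window $z\Rightarrow z'$, and put $n:=bn/a$.
\end{enumerate}
After the loop, it executes $\mathsf{dec}(x)$ exactly $n-n^*$ times.

For $n\ge a^2$, we have $\lfloor n/a\rfloor>n\bmod a$, and hence $b\lfloor n/a\rfloor>n$. Thus the loop terminates, and $n\le b^2n^*$ throughout.

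Suppose that the content is at most $\kappa s$ at the start. Then it is at most $\kappa n$ after each of the two operations. This is clear for the decrements. A window can be used at most $\kappa n/a$ times, each time adding $b-a$ to the content, which gives at most $\kappa bn/a$. Therefore \emph{every} completed execution ends with content at most $\kappa n^*$. Moreover, from $(\kappa s,0)$, the execution that empties $z$ in each window never blocks and ends in $(\kappa n^*,0)$. We call this execution \emph{honest}.

\textbf{Step 2: registers.} A \emph{register} with range $\{0,\dots,Z\}$ consists of two cells $(x,y)$ and $(\bar x,\bar y)$. It is \emph{blank} if both contents are at most $\kappa s$. The procedure $\mathsf{Write}(v)$, applied to a blank register, executes $\mathsf{Set}(s+v)$ on the first cell and $\mathsf{Set}(s+Z-v)$ on the second.

The procedure $\mathsf{Read}$ guesses $v'\in\{0,\dots,Z\}$. It executes $\mathsf{dec}(x)$ exactly $v'$ times and $\mathsf{dec}(\bar x)$ exactly $Z-v'$ times. Then it executes $\mathsf{test}(x)$ and $\mathsf{test}(\bar x)$, and returns $v'$.

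If $\mathsf{Read}$ completes after $\mathsf{Write}(v)$, then $v'\le v$ and $Z-v'\le Z-v$. Hence it returns $v$ and leaves the register blank. After an honest write, the correct guess succeeds and restores both cells to $(\kappa s,0)$. Thus a register can block, but it never returns a wrong value, and blocking can always be avoided. The two procedures use a fixed number of local variables, bounded by $b^2(s+Z)$.

\textbf{Step 3: large counters.} Put $Z_k=2^{2^k}$. A \emph{$k$-counter} stores a number modulo $Z_k$ and supports initialization to zero, increment, decrement, and a zero test. We implement a $(k+1)$-counter by a register with $Z=Z_k^2-1$. Initialization is $\mathsf{Write}(0)$. Each other operation reads the value into a local variable, modifies or tests it, and writes it back.

These local variables are smaller than $Z_k^c$, for a constant $c\ge3$ depending only on $a$ and $b$. Represent each by $c$ digits in base $Z_k$, with one $k$-counter per digit. Carries are detected by zero tests. Hence a local variable can be incremented, decremented, and tested by code independent of $k$. The usual counter-machine routines then provide copying, comparison, addition, subtraction, and multiplication and division by constants. The number $Z_k^2$ is obtained by setting the third digit to one.

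Consequently, there is a constant $r\ge3$ such that each operation on a $(k+1)$-counter is a procedure of constant size calling operations on $r$ fixed $k$-counters. All $(k+1)$-counters share these $r$ counters. Their operations never overlap in time, and each begins by counting its local variables down to zero.

Given $h$ in unary, create $r$ counters at every level $0,\dots,h$, and initialize the levels in increasing order. The $0$-counters are bits and are kept in the control state, which multiplies the number of states by $2^r$. Include each procedure body only once. To implement returns, give each level one more register, to which a caller writes the index of its call site and which the procedure reads on exit. A zero test has two exits. At most one procedure per level is active at a time. The return registers have polynomial range, so their procedures can be expanded in place with their local variables in the control state. The program has polynomial size.

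By induction on the level and Step~2, every completed operation is correct, and honest executions with correct guesses complete every operation.

It is \ES-hard to decide, given a deterministic three-counter machine and $h$ in unary, whether the machine halts from zero counters without any counter reaching $2^{2^h}$; this follows from the simulation of Turing machines in~\cite{FMR}, see also~\cite{Esp98}. Simulate the machine with three $h$-counters, and block if an increment produces zero. The final state is reachable exactly if the machine halts within the bound.
\end{proof}

\subsection{From programs to nets}
Without forks, a wire of rate one may not exist. We therefore mix a wire of too high a rate with one of too low a rate, and use self-loops to enforce the exact mixture.

\begin{theorem}\label{thm:loops}
If $\Gamma$ is fork-free and satisfies none of the other four conditions of Definition~\ref{def:classes}, then \textsc{Mark} for $\Gamma$-nets is \ES-hard.
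\end{theorem}
\begin{proof}
Since $\Gamma$ is fork-free and not contracting, it has a subtype $(a;b)$ with $b>a$. Since it is not join-free, it has a subtype $(u_1,u_2;d)$. By Lemma~\ref{lem:closure}, there are wires of rates $\rho_1<a^2/b^2<\rho_2$, with grains $K_1$ and $K_2$.

Let $D>0$ be the absolute value of the determinant of the integer vectors $w_i=(K_i,\rho_iK_i)$, $i=1,2$. The vector $(b^2,a^2)$ lies in the interior of their cone. Hence, for a sufficiently large integer $j$, the cone contains both
\begin{equation}\label{eq:cone}
Dj\,(b^2,a^2)\quad\text{and}\quad Dj\,(b^2,a^2)-D\,(u_1,d).
\end{equation}
Their entries are divisible by $D$. By Cramer's rule, both are nonnegative integer combinations of $w_1$ and $w_2$. Put $N=abDj$ and $\kappa=Du_2$. These constants depend only on $\Gamma$.

Take a scaling program with parameters $a,b,\kappa$. Create a place for each counter and each state. A state $q$ is represented by the marking $Nq$, with $N$ tokens on $q$. For each edge $e$ from $q$ to $q'$, create \emph{private} places $i_e$ and $o_e$, and private copies of the two wires, both leading from $i_e$ to $o_e$. State places and private places are the \emph{control places}. Fix the following schedule of steps for $e$.
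\begin{enumerate}
\item Perform $bDj$ steps of type $(a;b)$ from $q$ to $i_e$. They turn $N$ tokens into $b^2Dj$ tokens.
\item If $e$ carries $\mathsf{dec}(x)$, perform $D$ steps that take $u_1$ tokens from $i_e$ and $u_2$ tokens from $x$, and put $d$ tokens on $o_e$. Then, for any instruction, run the two wires as often as~\eqref{eq:cone} prescribes. This leaves $a^2Dj$ tokens on $o_e$ and no other control token.
\item Perform $aDj$ steps of type $(a;b)$ from $o_e$ to $q'$. They produce $N$ tokens.
\end{enumerate}
Let $Nq=\mu_0,\mu_1,\dots,\mu_r=Nq'$ be the markings of the control places along the schedule. They have two properties.

First, they are pairwise incomparable. The steps respect a topological order of the control places involved, and each step decreases one such place and increases a later one. In any nonempty segment of the schedule, the earliest place touched is therefore only decreased, and the latest is only increased.

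Second, each inner marking $\mu_i$, $0<i<r$, has fewer than $N$ tokens on every state place and has a token on a private place of $e$. For the latter, note that either step $i$ produces such a token or step $i+1$ consumes one from $o_e$.

For step $i$, create a transition whose input arcs from the control places are $\mu_{i-1}$ and whose output arcs are $\mu_i$. If the step takes tokens from a counter, so does the transition. Its effect is that of the step, so its type is a subtype of $\Gamma$. If $e$ carries $\mathsf{test}(x)$, give its first transition a self-loop of weight $\kappa s$ on $x$. For a window $x\Rightarrow y$ at $q$, create a transition of type $(a;b)$ from $x$ to $y$, with a self-loop of weight $N$ on $q$.

By the second property, the control marking $Nq$ can enable only the window of $q$ and the first transitions of edges leaving $q$. By both properties, an inner marking $\mu_i$ of $e$ can enable only transition $i+1$ of $e$. Thus an edge, once started, is either executed exactly or blocks at a decrement. A complete decrement removes $Du_2=\kappa$ tokens.

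The place of the final state receives a token only in the third stage of an edge, after the instruction has succeeded. Hence it can be marked exactly if the program reaches its final state. Theorem~\ref{thm:scaling} and Lemma~\ref{lem:supply} finish the proof.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
The \PS bounds follow from Lemmata~\ref{lem:policy}--\ref{lem:forkfree}, and membership in \ES was noted after Lemma~\ref{lem:policy}. In the remaining cases, \textsc{Mark}, and hence coverability, is \ES-hard. For item~2, this is Theorem~\ref{thm:pure}. For item~1, use Theorem~\ref{thm:loops} if $\Gamma$ is fork-free, and Theorem~\ref{thm:pure} otherwise.

To pass to BC-SPP, label every transition with its own protectable event of cost and clearance one. Give the target place requirement one and all other places requirement zero, and put $B=0$. Only the empty policy is affordable, and it is valid exactly if the target cannot be marked.
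\end{proof}

\section{Ordinary Nets}
A type is \emph{ordinary} if all its entries equal one. For pure nets of such types, we also determine the complexity below \PS. Initial markings are still encoded in binary.

\begin{theorem}\label{thm:ordinary}
Let $\Gamma$ be a set of ordinary types. BC-SPP for pure $\Gamma$-nets with Parikh events only is
\begin{enumerate}
\item in P if $\Gamma$ has no proper type;
\item NP-complete if $\Gamma$ has a proper type and is join-free;
\item $\Sigma_2^P$-complete if $\Gamma$ is fork-free but not join-free;
\item \PS-complete if $\Gamma$ is nonincreasing but neither join-free nor fork-free;
\item \ES-complete otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
For ordinary types, contracting means fork-free and expanding means join-free. Thus item~5 and the upper bound in item~4 follow from Theorem~\ref{thm:main}.

In the lower bounds below, an invalid policy is always violated by a run of at most exponential length. We may therefore use subtypes: take missing inputs from fresh places with exponentially many tokens, and send missing outputs to fresh places. Each reduction has one secret place, of requirement one, and unit costs and clearances.

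\emph{Item 1.} A transition $t$ that increases a place $p$ is always enabled. Hence a policy is valid exactly if, for all such pairs with $\ell(p)>0$, it protects $\lambda(t)$ and $\gamma(\lambda(t))\ge\ell(p)$.

\emph{Item 2.} Every token descends along a path of the net from an initially marked place or a transition without inputs. Conversely, every such path can be fired. Validity is thus a shortest-path test, and the problem is in NP. For hardness, we reduce from vertex cover, in the spirit of the reduction in~\cite{MV}. For each edge $\{x,y\}$ of the graph, create a path of two transitions, labeled $x$ and $y$, from a marked place to the secret. The valid policies are the vertex covers.

\emph{Item 3.} In the reversed net from Lemma~\ref{lem:forkfree}, each transition now has at most one input arc, of weight one. Give those without inputs a self-loop on a fresh marked place. Reachability in such nets is in NP, since it is characterized by the state equation and a connectivity condition~\cite{Esp97}. Hence validity is in coNP, and BC-SPP is in $\Sigma_2^P$.

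For hardness, take a formula $\exists X\,\forall Y\,\neg\psi$ with $\psi$ in conjunctive normal form. The protectable events are the literals over $X$, and $B=|X|$. For every $x\in X$, add a path labeled $x,\neg x$ from a marked place to the secret. An affordable valid policy must then protect exactly one literal of each variable. Regard the unprotected literals as true.

Create a place for every clause, and an unprotectable transition that consumes a token from each of these places and marks the secret. For every occurrence $o$ of a literal, create a transition $t_o$ from a fresh marked place to the place of its clause. If the literal is over $X$, it is the label of $t_o$; otherwise, $t_o$ is unprotectable. For each pair $o,o'$ of complementary occurrences over $Y$, add a place with one token that is an input of both $t_o$ and $t_{o'}$. Finally, split transitions with several inputs into chains of binary joins. The secret can be marked without a protected event exactly if the chosen assignment to $X$ extends to a model of $\psi$.

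\emph{Item 4.} Coverability is \PS-hard for $1$-safe nets~\cite{ERW}, and their shortest covering runs have length at most $2^m$. Add a transition that consumes the target marking and marks the secret, and apply splitting. The three resulting types are subtypes of $\Gamma$. With $B=0$, the instance is positive exactly if the target is not coverable.
\end{proof}

\section{Discussion and Conclusion}
The \PS bound is tight for the largest set of types satisfying each of the four conditions in Theorem~\ref{thm:main}(1). All four sets contain $(1;1)$. With self-loops, this type expresses the immediate observation nets, whose coverability problem is \PS-hard~\cite{ERW}, and it can test a target marking before marking a secret.

The type $(\emptyset;1)$ models the arrival of arbitrarily many users. Adding it to $\Gamma$ destroys the nonincreasing condition and affects none of the others. The remaining fragments therefore stay in \PS for systems open to new users.

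The classification also reveals an asymmetry between forks and joins.

\begin{corollary}
For nets with self-loops over the types $(1,1;1)$ and $(1;2)$, BC-SPP and coverability are \ES-complete. For nets in which every transition decreases at most one place, both problems are in \PS, but reachability is \ES-hard.
\end{corollary}
\begin{proof}
Only the last claim is not a case of Theorem~\ref{thm:main}. Given a net over the two types, add transitions that remove single tokens, so that coverability becomes reachability. Reverse all arcs and exchange the two markings. The resulting types are $(1;1,1)$, $(2;1)$, and $(\emptyset;1)$.
\end{proof}

Thus the \PS bounds for reachability with weighted inputs~\cite{MW} and with observation~\cite{RWE} do not extend to nets having both features, although the bounds for coverability do.

Two questions remain outside our results. The first is to refine the \PS side for weighted types, as Theorem~\ref{thm:ordinary} does for ordinary ones. The second is to classify fragments that prescribe the self-loops of each transition. For a fragment lying between the pure $\Gamma$-nets and all $\Gamma$-nets, Theorem~\ref{thm:main} already decides between \PS and \ES-completeness unless $\Gamma$ is fork-free and satisfies none of the other four conditions.

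\end{document}
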